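\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{thm-restate}
\usepackage{tikz}

\tikzset{bv/.style={draw, circle, fill, scale=0.5}}
\tikzset{wv/.style={draw, circle, scale=0.5}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{problem}{Problem}

\title{A Short Hardness Proof for EFX Orientations\\ of Bipartite Multigraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multigraphs whose vertices are agents and whose edges are goods, each worth either $\alpha$ or $\beta<\alpha$ to both of its endpoints. Hsu proved that for every fixed multiplicity $q\geq 2$, the existence of an EFX orientation is NP-complete to decide, even when the multigraph is bipartite, $\alpha>q\beta$, and the heavy edges of every heavy component form a non-trivial odd multitree. His proof simulates Boolean circuits with four gadgets, two of which are taken from earlier work. We give a self-contained proof of the same theorem that uses one edge per variable and one five-vertex gadget per clause. It works for all fixed weights with $\alpha>q\beta>0$.
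\end{abstract}

\section{Introduction}\label{sec:intro}

When indivisible goods are shared among agents, some envy may be unavoidable. Envy-freeness up to any good (EFX) \cite{caragiannis} tolerates envy provided that it vanishes whichever single good is taken out of the envied bundle.

Christodoulou et al.\ \cite{cfks} proposed studying EFX on graphs. The agents are the vertices, and each good is an edge that interests only its endpoints. It is then natural to ask for an \emph{orientation}, in which every edge goes to one of its endpoints. They proved that the existence of an EFX orientation is NP-complete to decide. Zeng and Mehta \cite{zm} showed that bipartite simple graphs always have one. Hsu \cite{hsu} then showed that parallel edges make the problem hard on bipartite instances too, even with only two edge weights.

\subsection{Our Contribution}

We give a simpler proof of Hsu's theorem \cite[Theorem~1]{hsu}. In a \emph{bi-valued symmetric} multigraph, every edge is \emph{heavy} (worth $\alpha$ to both endpoints) or \emph{light} (worth $\beta$ to both). The \emph{heavy components} are the pieces connected by heavy edges. A \emph{non-trivial odd multitree} (NTOM) is a tree with at least one edge in which each edge is replaced by an odd number of parallel copies.

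\begin{restatable}[Hsu]{theorem}{restatemain}\label{thm:main}
Fix $q\geq 2$. The existence of an EFX orientation is NP-complete to decide for bi-valued symmetric multigraphs of multiplicity $q$ that satisfy all of the following:
\begin{enumerate}
  \item the multigraph is bipartite;
  \item $\alpha>q\beta$;
  \item in every heavy component, the heavy edges induce an NTOM.
\end{enumerate}
This remains true when the weights are fixed to any values with $\alpha>q\beta>0$.
\end{restatable}

The original proof reduces from \textsc{CircuitSAT}. It needs gadgets for OR, NOT, TRUE and duplication, and an auxiliary lemma about a subgadget. We reduce from a monotone form of \textsc{3SAT}, so there is no circuit to simulate. A variable is a heavy edge, and the endpoint that receives it can accept nothing else. A clause is a five-vertex gadget with three light edges leaving it, of which it can accept any two but not all three. The only outside result we use is the NP-hardness of \textsc{3SAT} \cite{cook}.

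\subsection{Related Work}

Several of our ingredients come from earlier work. Encoding a truth value by the direction of a heavy edge is due to Christodoulou et al.\ \cite{cfks}. The observation in our Lemma~\ref{lem:single} is used throughout \cite{cfks,hsu}, and it underlies Zeng and Mehta's characterization of EFX orientability for binary weights \cite[Lemma~3.1]{zm}. The path with two doubled edges inside our gadget is the middle of Hsu's subgadget $H$, which he uses to build NOT and TRUE. What we add is that attaching a heavy path of length two to its centre turns it into a complete clause gadget that respects the bipartition.

The reduction closest to ours in outline is that of Bla\v{z}ej et al.\ \cite[Theorem~3]{bgrs}. They also start from a monotone form of \textsc{3SAT}, use short paths as heavy components, and represent occurrences of literals by light edges (of weight zero). Their graphs are simple, so by \cite{zm} their no-instances cannot be bipartite.

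Other hardness results allow many different weights. Reductions from \textsc{Partition} give weak NP-hardness for multigraphs with a constant number of vertices \cite{degk,knpsv}, including bipartite ones \cite{adkmr}. These instances have unbounded multiplicity, so they do not yield Theorem~\ref{thm:main}.

\subsection{Organization}

Section~\ref{sec:prelim} contains the definitions and the form of \textsc{3SAT} that we need. Section~\ref{sec:hardness} proves Theorem~\ref{thm:main}. Section~\ref{sec:discuss} comments on the range of the weights and poses a problem.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Multigraph Model}

We use the terminology of \cite{hsu}. Edges with the same endpoints are \emph{parallel}, and the \emph{multiplicity} of a multigraph is the size of its largest class of parallel edges. A \emph{bi-valued symmetric multigraph} comes with weights $\alpha>\beta\geq 0$, and each of its edges is \emph{heavy} (of weight $\alpha$) or \emph{light} (of weight $\beta$). The utility $u_v(S)$ of an edge set $S$ to a vertex $v$ is the total weight of the edges of $S$ incident to $v$.

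A \emph{heavy component} is the submultigraph induced by a maximal set of vertices that are pairwise joined by paths of heavy edges. Condition (3) of Theorem~\ref{thm:main} says that deleting the light edges of any heavy component leaves an NTOM. In particular, it holds if the heavy edges form a forest, without parallel edges, that covers every vertex.

\subsection{Fair Allocations}

An \emph{orientation} $\pi$ gives each edge to one of its endpoints. We write $\pi_v$ for the set of edges that $v$ receives. A vertex $v$ \emph{envies} $w$ if $u_v(\pi_v)<u_v(\pi_w)$, and \emph{strongly envies} $w$ if $u_v(\pi_v)<u_v(\pi_w\setminus\{e\})$ for some $e\in\pi_w$. Here $e$ need not be incident to $v$. An orientation without strong envy is \emph{EFX}.

A vertex $v$ values only those edges of $\pi_w$ that join $v$ and $w$, so envy occurs only between neighbours. Also, a vertex that receives a single edge is never strongly envied.

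\subsection{Monotone Satisfiability}

A clause is \emph{positive} if none of its literals is negated, and \emph{negative} if all of them are. Call a CNF formula \emph{restricted} if every clause is positive or negative and has three literals, and every literal occurs at most twice in the formula. A literal may be repeated within a clause, and repetitions are counted.

The next lemma is known, even without repetitions \cite{docker}. We include a proof, which uses the standard devices of a cycle of implications \cite{tovey} and padding by repeated literals (see, e.g., \cite{ddd}).

\begin{lemma}\label{lem:sat}
Deciding whether a restricted formula is satisfiable is NP-hard.
\end{lemma}
\begin{proof}
Take an instance of \textsc{3SAT} with three literals per clause. For each variable $x$, with $k$ occurrences, create new variables $p_1,n_1,\dots,p_k,n_k$. Replace the $i$th occurrence by $p_i$ if it is $x$, and by $n_i$ if it is $\overline{x}$. For each $i$, add the clauses $(p_i\vee n_i)$ and $(\overline{n}_i\vee\overline{p}_{i+1})$, where $p_{k+1}=p_1$. The added clauses express the cycle
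\[
  \overline{p}_1\Rightarrow n_1\Rightarrow\overline{p}_2\Rightarrow\dots\Rightarrow n_k\Rightarrow\overline{p}_1 ,
\]
so they hold exactly when all $p_i$ have one value and all $n_i$ have the other. Hence satisfiability is unchanged. Every clause is now positive or negative, and every literal occurs at most twice. Each added clause contains a literal that occurs nowhere else, and writing that literal twice makes the formula restricted.
\end{proof}

\section{Proof of NP-Completeness}\label{sec:hardness}

We begin with the fact that drives the reduction.

\begin{lemma}\label{lem:single}
Let $\alpha>2\beta$, let $\pi$ be an EFX orientation, and let $v$ be a vertex that is incident to at most two light edges and receives no heavy edge. If a heavy edge $h$ joins $v$ to a vertex $w$, then $\pi_w=\{h\}$.
\end{lemma}
\begin{proof}
We have $h\in\pi_w$. If $\pi_w$ contained another edge $e$, then $u_v(\pi_v)\leq 2\beta<\alpha\leq u_v(\pi_w\setminus\{e\})$, so $v$ would strongly envy $w$.
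\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}
  \node[bv,label=above:$z$] (z) at (0,1.8) {};
  \node[wv,label=left:$a$] (a) at (-3.2,0) {};
  \node[wv,label=left:$b$] (b) at (0,0) {};
  \node[wv,label=above:$c$] (c) at (3.2,0) {};
  \node[bv,label=above:$d$] (d) at (5.2,0) {};
  \node[bv,label=below:$y_a$] (ya) at (-3.2,-1.2) {};
  \node[bv,label=below:$y_b$] (yb) at (0,-1.2) {};
  \node[bv,label=below:$y_c$] (yc) at (3.2,-1.2) {};
  \draw[thick] (z) to[bend right=15] node[above left] {$h_a$} (a);
  \draw[dashed] (z) to[bend left=12] node[below,pos=0.65] {$\ell_a$} (a);
  \draw[thick] (z) to[bend right=18] node[left,pos=0.65] {$h_b$} (b);
  \draw[dashed] (z) to[bend left=18] node[right,pos=0.65] {$\ell_b$} (b);
  \draw[thick] (z) to node[above right] {$h_c$} (c);
  \draw[thick] (c) to node[above] {$h_d$} (d);
  \draw[dashed] (a) to (ya) (b) to (yb) (c) to (yc);
\end{tikzpicture}
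\caption{The gadget of a positive clause $(y_a\vee y_b\vee y_c)$ and its three links. Heavy edges are solid and light edges are dashed. For a negative clause, the two colours are exchanged.}
\label{fig:gadget}
\end{figure}

\restatemain*
\begin{proof}
The EFX condition can be checked in polynomial time, so the problem is in NP. For hardness, fix weights with $\alpha>q\beta>0$ and let $\varphi$ be a restricted formula. Build a multigraph $G$ as follows (see Figure~\ref{fig:gadget}).
\begin{itemize}
  \item For each variable $x$, create two vertices, the literals $x$ and $\overline{x}$, and join them by a heavy \emph{variable edge}.
  \item For each clause $(y_a\vee y_b\vee y_c)$, create a \emph{gadget} with five new vertices $z,a,b,c,d$, heavy edges $h_a=za$, $h_b=zb$, $h_c=zc$, $h_d=cd$, and light edges $\ell_a=za$, $\ell_b=zb$. Call $a,b,c$ the \emph{ports}, and join each port $t$ to the literal $y_t$ by a light edge, its \emph{link}.
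\end{itemize}
Every vertex is incident to at most two light edges, so Lemma~\ref{lem:single} applies to any vertex that receives no heavy edge. We claim that $G$ has an EFX orientation if and only if $\varphi$ is satisfiable.

\medskip\noindent\emph{From an orientation to an assignment.}
Let $\pi$ be EFX. Make a literal false if it receives its variable edge, and true otherwise. A true literal receives no heavy edge, so by Lemma~\ref{lem:single} a false literal receives no link.

Suppose that all literals of some clause are false. Then each port of its gadget receives its link, so no port has a bundle consisting of a single heavy edge. By Lemma~\ref{lem:single}, both $d$ and $z$ must therefore receive a heavy edge. Thus $d$ receives $h_d$, and $z$ receives $h_t$ for some port $t$. This leaves $t$ with no heavy edge, so $\pi_z=\{h_t\}$ by Lemma~\ref{lem:single}. Choose $s\in\{a,b\}\setminus\{t\}$. Then $s$ receives $h_s$, $\ell_s$ and its link. Even without the link, this bundle is worth $\alpha+\beta>\alpha$ to $z$. So $z$ strongly envies $s$, a contradiction. Hence $\varphi$ is satisfied.

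\medskip\noindent\emph{From an assignment to an orientation.}
Take a satisfying assignment. Give each variable edge to its false literal. Give each link to its literal if that literal is true, and to its port otherwise. In each gadget, select a port whose literal is true; this port receives no link. As $a$ and $b$ are symmetric, we may assume that the selected port is $a$ or $c$. Distribute the six edges of the gadget as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & $z$ & $a$ & $b$ & $c$ & $d$\\
\midrule
$a$ selected & $h_b$ & $h_a,\ell_a$ & $\ell_b$ & $h_c$ & $h_d$\\
$c$ selected & $h_c,\ell_a,\ell_b$ & $h_a$ & $h_b$ & $h_d$ & none\\
\bottomrule
\end{tabular}
\end{center}
We check that there is no strong envy between neighbours.
\begin{itemize}
  \item \emph{Across a variable edge.} Only the false literal can be envied, and it receives a single edge.
  \item \emph{Across a link.} The link is the only edge between its endpoints. The endpoint that does not receive it is a false literal or a port. It has utility at least $\beta$, so there is no envy.
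  \item \emph{Within a gadget with $a$ selected.} Each of $a,c,d$ has utility at least the total weight it shares with any one neighbour, so it envies nobody. The vertex $b$ can envy only $z$, which receives a single edge. The vertex $z$ has utility $\alpha$, so it can envy only $a$. Removing either edge from $\pi_a=\{h_a,\ell_a\}$ leaves weight at most $\alpha$.
  \item \emph{Within a gadget with $c$ selected.} No vertex receives two parallel edges, and every vertex except $d$ receives a heavy edge, so only $d$ can be envious. Its only neighbour $c$ receives a single edge.
\end{itemize}
This proves the claim.

\medskip\noindent\emph{The required properties.}
Colour the unnegated literals black and the negated literals white. In each gadget, give $z$ and $d$ the common colour of the literals of the clause, and give the ports the other colour. This shows that $G$ is bipartite. Its heavy edges form a forest of single edges and five-vertex trees that covers every vertex, so (3) holds. Condition (2) holds by our choice of weights.

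The multiplicity of $G$ is at most $2$. To make it exactly $q$, add two new vertices joined by one heavy edge and $q-1$ light edges. This preserves (1)--(3). It also preserves the claim, since the new component has an EFX orientation: give the heavy edge to one vertex, and the light edges, of total weight less than $\alpha$, to the other. The construction takes polynomial time, so Lemma~\ref{lem:sat} completes the proof.
\end{proof}

The saving over the reduction in \cite{hsu} has two sources. First, a clause gadget has no output. It only has to reject one pattern of its links, so no value has to be passed on to another gate or forced to be true. Second, the literals of a positive or negative clause lie on one side of the bipartition, and the three ports lie on the other. Negation is thus supplied by the variable edge itself, without creating odd cycles.

\section{Discussion}\label{sec:discuss}

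We close with two remarks on the weights, neither of which is needed for the proof above. The first is that, unless $\mathrm{P}=\mathrm{NP}$, the last sentence of Theorem~\ref{thm:main} covers every pair of weights with $\alpha>q\beta$ for which the problem is hard.

\begin{observation}\label{obs:zero}
If $\beta=0$, then every bi-valued symmetric multigraph satisfying conditions (1) and (3) of Theorem~\ref{thm:main} has an EFX orientation.
\end{observation}
\begin{proof}
Colour the two sides black and white, and give each light edge to its black endpoint. Call a pair of vertices \emph{thick} if at least three heavy edges join them. Root each heavy multitree at a vertex lying in two thick pairs, if there is one. Otherwise root it at a black vertex, chosen in a thick pair if possible. Of the $2k+1$ heavy edges between a parent and a child, give $k+1$ to the child and $k$ to the parent.

No child envies its parent, and a parent envies a child only if it receives no heavy edge from any other pair. So an envious vertex is a root that lies in no other thick pair. By the choice of roots, the envied child is then white and lies in no other thick pair either. Its bundle consists of exactly $k+1$ heavy edges, while the root has $k$, so the envy is not strong.
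\end{proof}

The second remark concerns Hsu's question \cite[Problem~1]{hsu} of whether the case $\alpha\leq q\beta$ can be decided in polynomial time. Outside the two-vertex component added at the end, our proof uses only $\alpha>2\beta>0$. That component has an EFX orientation for all weights: hand out its edges from heaviest to lightest, each to a currently poorest endpoint. If one endpoint ends up richer, then its last edge is its lightest, and removing that edge eliminates its lead. Hence for $q\geq 3$ the problem is also NP-complete for all fixed weights with $2\beta<\alpha\leq q\beta$. (The same padding could be applied to Hsu's instances of multiplicity $2$.) For $\alpha\leq 2\beta$, Lemma~\ref{lem:single} fails and our proof does not apply.

\begin{problem}
For fixed $q\geq 2$ and fixed weights $\beta<\alpha\leq 2\beta$, how hard is it to decide whether a bipartite bi-valued symmetric multigraph of multiplicity $q$ has an EFX orientation?
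\end{problem}

\end{document}
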